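\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\BB}{BB}

\title{From Local to Global Non-Singularity:\\ A Busy Beaver Lower Bound for Reformulating One Quadratic Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

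\begin{document}
\maketitle

\begin{abstract}
The global non-singularity condition (GNSC) is a common assumption in the complexity analysis of penalty methods. Zuo, Lin, Liu and Xu showed that it is strictly stronger than its local version (LNSC), but their counterexamples disappear when the constraints are rewritten. We determine the worst-case cost of such a rewriting for a family of systems indexed by graphs. Each consists of one quadratic inequality over the simplex in $\RR^n$ and satisfies LNSC with polynomially bounded constants.

We allow reformulations with any number of variables and constraints, over any compact convex set, with locally Lipschitz Jacobians. The map recovering the original variables must be Lipschitz, and open or continuously right-invertible. The condition number accounts for the GNSC constant and the distortion of this map. For every large $n$, some system in the family has a one-to-one GNSC reformulation, yet all its GNSC reformulations have condition number above $\BB(\lfloor cn^2\rfloor)$. Here $c>0$ is a constant and $\BB$ is the busy beaver function, which outgrows every computable function. The bound is sharp up to the value of $c$: whenever a one-to-one GNSC reformulation exists, one with condition number at most $\BB(n^2)$ exists. Existence itself is undecidable.
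\end{abstract}

\section{Introduction}

In this report, we ask whether local regularity of a constraint system can be turned into global regularity by describing the feasible set differently. The systems under study have the form
\begin{equation}\label{eq:C0}
x\in\cX,\qquad g(x)=0,\qquad h(x)\le0. \tag{C0}
\end{equation}
Throughout, $\cX\subseteq\RR^d$ is compact and convex, $g$ and $h$ have locally Lipschitz Jacobians, and the feasible set $\cK$ is nonempty. Our lower bound uses only one special case. For a simple graph $\Gamma$ on $[n]$, $n\ge2$, consider
\begin{equation}\label{eq:C1}
x\in\Delta_n,\qquad h_\Gamma(x):=4n^2\sum_{ij\in\Gamma}x_ix_j-1\le0, \tag{C1}
\end{equation}
where $\Delta_n$ is the standard simplex and the sum runs over the edges. Its feasible set $\cK_\Gamma$ is a sublevel set of the Motzkin--Straus form \cite{MS} and contains all vertices of $\Delta_n$.

Non-singularity conditions require the stationarity residual of the quadratic penalty to be at least proportional to the constraint violation. Sahin et al.\ \cite{Sahin} assume this along the iterates, Lin et al.\ \cite{LMX} on all of $\cX$ (GNSC), and Zuo et al.\ \cite{ZuoAlg} at points of small violation (LNSC). In \cite{Zuo}, Zuo et al.\ derive LNSC, under compactness or boundedness assumptions, from each of GNSC, uniform Robinson's constraint qualification (RCQ), the uniform Mangasarian--Fromovitz qualification (MFCQ), and the extended relaxed constant rank qualification (rCRCQ).

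They also give two systems that satisfy LNSC and violate GNSC. Both failures are removable. The first feasible set is an interval, and the second system is repaired by one redundant linear inequality (Section~\ref{sec:bm}). One might therefore hope for a converse up to reformulation, with global constants controlled by the local ones. We show that no computable control of this kind exists, even among systems that can be repaired.

Two lines of earlier work are close to ours. First, GNSC is a Polyak--\L ojasiewicz (P\L) inequality, and retracting onto a zero set by means of such an inequality is an idea of \L ojasiewicz. Boumal et al.\ \cite{BCR} prove that the minimizer sets of $C^\infty$ globally P\L{} functions on Euclidean spaces are, up to diffeomorphism, the contractible manifolds without boundary. That characterization does not estimate the conditioning needed for a given set. Gr\"une et al.\ \cite{GSW} use high-dimensional topology to straighten Lyapunov functions, as we do in our existence proof.

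Second, Novikov (see \cite{VKF}) proved that high-dimensional spheres cannot be recognized algorithmically. Nabutovsky \cite{Nab} showed that isotopies from certain embedded spheres to the round sphere must pass through hypersurfaces of non-computably large complexity. We borrow his principle that undecidability forces large geometric constants. A reformulation, however, need not be an isotopy or even preserve the homotopy type, and its dimension is unrestricted. Our main step extracts from it a finite certificate whose size depends only on $n$ and the condition number. A compressed encoding then gives the sharp order $n^2$. We know of no earlier lower bound on non-singularity constants that holds over all such reformulations.

\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $[\cdot]_+$ for the componentwise positive part, and $\mathbb B_R$ for the closed ball of radius $R$ about the origin. For a closed convex set $\mathcal C$, the projection and the normal cone are $\mathcal P_{\mathcal C}$ and $\cN_{\mathcal C}$. The \emph{independence complex} $\Sigma_\Gamma$ consists of the points of $\Delta_n$ whose support is independent in $\Gamma$. It is the clique complex of the complement of $\Gamma$.

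Fix a universal Turing machine $U$: for every machine $T$ there is a word $p_T$ such that $U$, on input $p_T\omega$, simulates $T$ on the binary word $\omega$ step by step. The \emph{busy beaver function} $\BB(k)$ is the longest running time of $U$ over the inputs of at most $k$ bits on which it halts. This is the program-length version of Rad\'o's function \cite{Rado}. It eventually exceeds every computable function $f$, because a machine can read $k$ in binary and then run for more than $f(k)$ steps.

\section{Regularity Conditions and Reformulations}\label{sec:def}

For \eqref{eq:C0}, define the penalty function and its stationarity residual by
\[
\phi(x):=\tfrac12\|g(x)\|^2+\tfrac12\|[h(x)]_+\|^2,\qquad
\res_\phi(x):=\dist\bigl(\nabla\phi(x),-\cN_\cX(x)\bigr).
\]
A point is \emph{stationary} if its residual is zero. The gradient $\nabla\phi$ is Lipschitz on $\cX$ and vanishes on $\cK$.

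\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item \textbf{GNSC \cite{LMX}.} For some $\nu>0$, we have $\nu\sqrt{2\phi}\le\res_\phi$ on $\cX$.

\item \textbf{LNSC \cite{ZuoAlg,Zuo}.} For some $\sigma,B>0$, we have $\sigma\sqrt{2\phi}\le\res_\phi$ on $\{x\in\cX:\sqrt{2\phi(x)}\le B\}$. In \cite{Zuo}, inequalities are first converted with slack variables. The pointwise estimates of \cite[Section 3.1]{Zuo} show that the two versions are equivalent when $\cX$ is compact.

\item \textbf{Reformulations.} A reformulation of $\cK$ consists of a system
\[
z\in\Omega,\qquad G(z)=0,\qquad H(z)\le0
\]
of the type \eqref{eq:C0}, in any dimension, and a Lipschitz map $\Pi$ from its feasible set $\cF$ onto $\cK$. We denote its penalty function by $\Phi$. The reformulation is
\begin{itemize}
\item \emph{exact} if $\Pi$ is one-to-one, and hence a homeomorphism;
\item \emph{open} if $\Pi:\cF\to\cK$ is an open map;
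\item \emph{faithful} if the restriction of $\Pi$ to some compact $\cF_0\subseteq\cF$ is an open map onto $\cK$.
\end{itemize}

\item \textbf{Condition number.} A \emph{GNSC reformulation} is one whose system satisfies GNSC. Its condition number is
\[
\kappa:=\max\bigl\{L/\nu^2,\ \Lip(\Pi)\diam\cF\bigr\},
\]
where $\nu$ is a GNSC constant and $L>0$ is a Lipschitz constant of $\nabla\Phi$ on $\Omega$. Our lower bounds hold for every valid choice of these constants.

\item \textbf{Size.} A reformulation is \emph{polynomial} if $G,H,\Pi$ are real polynomial maps and $\Omega$ is defined by finitely many non-strict polynomial inequalities. Its size is the maximum of the number of variables, the number of polynomials, and their degrees.
\end{enumerate}

Exact reformulations are open, and open ones are faithful. Bounded slack variables give exact reformulations. Openness ensures that local minimizers of $f\circ\Pi$ map to local minimizers of $f$, and Levin et al.\ \cite[Theorem 2.3]{LKB} show that it characterizes this property for smooth lifts. A reformulation is also faithful whenever $\Pi$ has a continuous right inverse, as for epigraph variables: take $\cF_0$ to be the image of that inverse.

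Both terms in $\kappa$ are invariant under rescaling $z$ or $(G,H)$. The first governs the linear rate of projected gradient descent on $\Phi$. The second prevents the difficulty from being hidden in $\Pi$.

The \textbf{main result} is the following theorem.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that the following statements hold for all sufficiently large $n$.
\begin{enumerate}[label=(\arabic*)]
\item There is a graph $\Gamma$ on $[n]$ for which $\cK_\Gamma$ has an exact polynomial GNSC reformulation in $2n+5$ variables, while
\begin{enumerate}[label=(\alph*)]
\item every faithful GNSC reformulation has condition number greater than $\BB(\lfloor cn^2\rfloor)$;
\item every open polynomial GNSC reformulation has size greater than $\BB(\lfloor cn^2\rfloor)$, whatever its condition number.
\end{enumerate}
\item For every graph $\Gamma$ on $[n]$, if $\cK_\Gamma$ has an exact GNSC reformulation, then it has an exact polynomial one whose size and condition number are at most $\BB(n^2)$.
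\end{enumerate}
\end{theorem}

Section~\ref{sec:local} shows that every system \eqref{eq:C1} satisfies all the local conditions compared in \cite{Zuo}, with LNSC constants $B=1/3$ and $\sigma=1/(2\ln n)$. Section~\ref{sec:exist} constructs GNSC reformulations of contractible feasible sets. Section~\ref{sec:cert} derives the finite certificate, and Section~\ref{sec:graphs} encodes computations in graphs. Section~\ref{sec:proof} combines these results.

\section{Relationships between LNSC and GNSC under reformulation}

\subsection{Local regularity of the graph systems}\label{sec:local}

Write $q(x):=\sum_{ij\in\Gamma}x_ix_j$, so that $\cK_\Gamma=\{x\in\Delta_n:q(x)\le1/(4n^2)\}$. On $\Delta_n$, the gradient and the Hessian of $h_\Gamma$ have norm at most $4n^3$.

\begin{proposition}\label{prop:local}
Every system \eqref{eq:C1} satisfies uniform MFCQ, and LNSC with $B=1/3$ and $\sigma=1/(2\ln n)$. Its slack-variable form satisfies uniform RCQ and extended rCRCQ, as defined in \cite[Section 2]{Zuo}.
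\end{proposition}

\begin{proof}
Let $x\in\Delta_n$ with $|h_\Gamma(x)|\le1/3$, so that $0<q(x)\le1/(3n^2)$. With $0\ln0=0$, define
\[
\eta:=-\sum_ix_i\ln x_i\le\ln n,\qquad \xi_i:=x_i\ln x_i+\eta x_i.
\]
The entries of $\xi$ sum to zero and vanish outside the support of $x$. Hence both $\xi$ and $-\xi$ are tangent to $\Delta_n$ at $x$. Moreover, $\|\xi\|\le2\eta\le2\ln n$. Since $x_ix_j\le q(x)$ on every edge,
\begin{equation}\label{eq:entropy}
\langle\nabla q(x),\xi\rangle=\sum_{ij\in\Gamma}x_ix_j\bigl(\ln(x_ix_j)+2\eta\bigr)\le q(x)\ln\bigl(n^2q(x)\bigr)\le-q(x).
\end{equation}
If $h_\Gamma(x)\ge0$, this gives $\langle\nabla h_\Gamma(x),\xi\rangle\le-1$, which proves MFCQ. For $w\in-\cN_{\Delta_n}(x)$ we have $\langle w,\xi\rangle=0$, so it also gives
\[
2\ln n\,\|h_\Gamma(x)\nabla h_\Gamma(x)-w\|\ge h_\Gamma(x).
\]
This proves LNSC.

Now let $(x,s)\in\Delta_n\times\RR_+$ with $|h_\Gamma(x)+s|<1/3$. The lineality space of the tangent cone contains $(0,1)$ if $s>0$, and $(\xi,0)$ if $s=0$. The derivative of $h_\Gamma(x)+s$ along this vector is nonzero. The derivative also has rank one everywhere on the affine hull, because of the direction $(0,1)$. Thus RCQ holds, and so do both conditions of extended rCRCQ with rank one.
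\end{proof}

The constraint immediately implies that
\begin{equation}\label{eq:indep}
I(x):=\{i:x_i>1/(2n)\}\ \text{ is independent in }\Gamma\text{ for every }x\in\cK_\Gamma.
\end{equation}

\begin{lemma}\label{lem:homotopy}
The set $\cK_\Gamma$ is homotopy equivalent to its subset $\Sigma_\Gamma$.
\end{lemma}

\begin{proof}
For $\tau\in[1,2]$, let $P_\tau(x)_i:=x_i^\tau/\sum_jx_j^\tau$. The denominator is at least $n^{1-\tau}$. Therefore, on $\cK_\Gamma$,
\[
q(P_\tau x)\le n^{2\tau-2}q(x)^\tau\le4^{1-\tau}q(x).
\]
So $P_\tau$ moves $x$ within $\cK_\Gamma$ to a point $y=P_2x$ with $q(y)\le1/(16n^2)$.

The numbers $[y_i-1/(2n)]_+$ have sum at least $1/2$. Normalizing them gives $y'\in\Delta_n$ with $y'\le2y$ componentwise, and $y'\in\Sigma_\Gamma$ by \eqref{eq:indep}. On the segment from $y$ to $y'$ we have $q\le4q(y)$, so the segment lies in $\cK_\Gamma$. This defines a homotopy from the identity of $\cK_\Gamma$ to a map into $\Sigma_\Gamma$. It never enlarges supports, so it keeps $\Sigma_\Gamma$ inside $\Sigma_\Gamma$. Its final map is therefore a homotopy inverse of the inclusion.
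\end{proof}

\subsection{Existence of GNSC reformulations}\label{sec:exist}

The standard convergence argument under a P\L{} inequality yields a retraction with a dimension-free modulus of continuity.

\begin{lemma}\label{lem:retract}
Let a system $(\Omega,G,H)$ satisfy GNSC. Let $t\ge\max\{1,L/\nu^2\}$ and $D:=\diam\cF$. There is a continuous retraction $\rho:\Omega\to\cF$ such that, for all $z,z'\in\conv\cF$ and all integers $k\ge0$,
\begin{equation}\label{eq:modulus}
\|\rho(z)-\rho(z')\|\le2^k\|z-z'\|+20tD\exp\bigl(-k/(10t)\bigr).
\end{equation}
In particular, $\cF$ is contractible.
\end{lemma}

\begin{proof}
The map $Q(z):=\mathcal P_\Omega(z-\nabla\Phi(z)/L)$ is $2$-Lipschitz and fixes $\cF$. The descent lemma and the optimality condition of the projection give
\[
\Phi(z)-\Phi(Qz)\ge\tfrac L2\|Qz-z\|^2,\qquad \res_\Phi(Qz)\le2L\|Qz-z\|.
\]
By GNSC, $2\nu^2\Phi(Qz)\le8L(\Phi(z)-\Phi(Qz))$. Each step thus multiplies $\sqrt\Phi$ by at most $(1+1/(4t))^{-1/2}\le1-1/(10t)$. Also $\Phi(z)\le\frac L2\dist(z,\cF)^2$, because $\Phi$ and $\nabla\Phi$ vanish on $\cF$. Consequently,
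\[
\|Q^{k+1}z-Q^kz\|\le\sqrt{2\Phi(Q^kz)/L}\le\bigl(1-1/(10t)\bigr)^k\dist(z,\cF).
\]
Hence $Q^k$ converges uniformly to a retraction $\rho$ onto $\cF$, and
\[
\|Q^kz-\rho(z)\|\le10t\exp\bigl(-k/(10t)\bigr)\dist(z,\cF).
\]
On $\conv\cF$ we have $\dist(z,\cF)\le D$, so the triangle inequality gives \eqref{eq:modulus}. Finally, a retract of a convex set is contractible.
\end{proof}

\begin{lemma}\label{lem:compact}
Suppose that $\sigma\sqrt{2\phi}\le\res_\phi$, with $\sigma>0$, on a relatively open neighborhood $\mathcal O$ of $\cK$ in $\cX$, and that every stationary point is feasible. Then $\res_\phi$ is bounded away from zero on $\cX\setminus\mathcal O$, and GNSC holds.
\end{lemma}

\begin{proof}
The normal-cone mapping has a closed graph, so $\res_\phi$ is lower semicontinuous. It is positive on the compact set $\cX\setminus\mathcal O$, where $\phi$ is bounded.
\end{proof}

For a contractible feasible set, it suffices to copy the variables and add one inequality that is inactive at every feasible point. Let $\iota:\RR^d\to\RR^{d+5}$ be the embedding $\iota x=(x,0)$.

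\begin{proposition}\label{prop:exist}
Suppose that \eqref{eq:C0} satisfies LNSC and that $\cK$ is contractible. There are $\beta,R>0$ and a polynomial $\theta$, negative on $\iota\cK$, such that
\begin{equation}\label{eq:lift}
(x,y)\in\cX\times\mathbb B_R,\quad g(x)=0,\quad \beta(y-\iota x)=0,\quad h(x)\le0,\quad\theta(y)\le0
\end{equation}
is an exact GNSC reformulation of $\cK$ with $\Pi(x,y)=x$.
\end{proposition}

\begin{proof}
We first pass to an envelope. Choose $\beta$ so that $b:=\beta^2$ exceeds the Lipschitz constant of $\nabla\phi$ on $\cX$. For $y\in\RR^{d+5}$, define
\[
M(y):=\min_{x\in\cX}\ \phi(x)+\tfrac b2\|y-\iota x\|^2.
\]
This problem is strongly convex, and its solution $\hat x(y)$ is Lipschitz in $y$. Thus $M$ has the Lipschitz gradient $\nabla M(y)=b(y-\iota\hat x(y))$. It is coercive and its zero set is $\iota\cK$. Optimality gives $\res_\phi(\hat x(y))\le\|\nabla M(y)\|$. Put $a:=B^2/8$. When $M(y)\le4a$, LNSC applies at $\hat x(y)$ and yields
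\[
2M(y)=2\phi(\hat x(y))+b^{-1}\|\nabla M(y)\|^2\le(\sigma^{-2}+b^{-1})\|\nabla M(y)\|^2.
\]
Hence $\|\nabla M\|\ge\alpha\sqrt M$ on $\{M\le4a\}$ for some $\alpha>0$.

Next, we enclose $\iota\cK$ in a smooth ball. By mollification, choose a $C^\infty$ function $\widetilde M$ with $|\widetilde M-M|<a$ everywhere and $\langle\nabla\widetilde M,\nabla M\rangle>0$ on $\{a\le M\le3a\}$. Then $\cM:=\{\widetilde M\le2a\}$ is a compact smooth manifold with boundary. It lies in $\{M<3a\}$, contains $\iota\cK$ in its interior, and $-\nabla M$ points strictly inward on $\partial\cM$.

Along the flow $\dot y=-\nabla M(y)$ in $\cM\setminus\iota\cK$, we have
\[
\frac{d}{d\tau}M\le-\alpha^2M,\qquad \frac d{d\tau}\sqrt M\le-\frac\alpha2\|\dot y\|.
\]
The forward flow therefore converges uniformly and deformation retracts $\cM$ onto $\iota\cK$. So $\cM$ is contractible. The backward flow from any point of $\cM\setminus\iota\cK$ meets $\partial\cM$ transversally in finite time, which defines a continuous retraction $\cM\setminus\iota\cK\to\partial\cM$.

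For $j\in\{0,1\}$, any map from the $j$-sphere to $\partial\cM$ extends to a $(j+1)$-disk in $\cM$. By general position, the disk can be made to avoid $\iota\cK$, which is interior to $\cM$ and lies in a subspace of codimension five. Retracting the disk shows that $\partial\cM$ is connected and simply connected.

By Smale's theorem, a compact contractible smooth manifold of dimension at least six with simply connected boundary is diffeomorphic to a closed ball \cite[\S9, Proposition A]{Milnor}. By the disk theorem, any smoothly embedded full-dimensional closed ball in Euclidean space is carried onto $\mathbb B_1$ by a diffeomorphism that is the identity outside a compact set \cite[Chapter 8, Theorem 3.1]{Hirsch}. Let $\Xi$ be such a diffeomorphism for $\cM$, and put $\theta_0:=\|\Xi\|^2-1$. Then $\cM=\{\theta_0\le0\}$, and $\nabla\theta_0\ne0$ wherever $\theta_0\ge0$. On $\partial\cM$, the vector $\nabla\theta_0$ is a positive multiple of $\nabla\widetilde M$. Thus, for some $\epsilon>0$,
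\begin{equation}\label{eq:acute}
\langle\nabla\theta_0,\nabla M\rangle>0\quad\text{on }\{0\le\theta_0\le\epsilon\}.
\end{equation}

We now exclude infeasible stationary points. Choose $R$ so that the interior of $\mathbb B_R$ contains $\cM$, $\iota\cX$, and the closure of $\{y:\Xi(y)\ne y\}$. Consider \eqref{eq:lift} with $\theta=\lambda\theta_0$, where $\lambda>0$. At a stationary point, strong convexity gives $x=\hat x(y)$, and
\[
w:=\nabla M(y)+\lambda^2[\theta_0(y)]_+\nabla\theta_0(y)\in-\cN_{\mathbb B_R}(y).
\]
If $\|y\|=R$, then $\nabla\theta_0(y)=2y$ and $\langle\nabla M(y),y\rangle>0$. So $\langle w,y\rangle>0$, which is impossible. Hence $\|y\|<R$ and $w=0$. Inequality \eqref{eq:acute} excludes $0\le\theta_0(y)\le\epsilon$. Fixing $\lambda$ large enough excludes the compact set $\{\theta_0\ge\epsilon\}\cap\mathbb B_R$. Therefore $y\in\cM$ and $\nabla M(y)=0$. This gives $M(y)=0$, so $(x,y)$ is feasible.

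Finally, choose $\delta>0$ with $\theta<-\delta$ on $\iota\cK$. Let $\mathcal O$ be the neighborhood of the feasible set on which $\sqrt{2\phi(x)}<B$, $\|y\|<R$ and $\theta(y)<-\delta$. On $\mathcal O$, the two blocks of the residual give
\[
\res_\Phi\ge b\|y-\iota x\|,\qquad \res_\Phi\ge\sigma\sqrt{2\phi(x)}-b\|y-\iota x\|.
\]
Hence $2\Phi\le(4\sigma^{-2}+b^{-1})\res_\Phi^2$ on $\mathcal O$, and Lemma~\ref{lem:compact} applies. Now replace $\theta$ by a polynomial that is sufficiently close to it in $C^1(\mathbb B_R)$. This leaves the feasible set and the restriction of $\Phi$ to $\mathcal O$ unchanged. Elsewhere it changes $\nabla\Phi$ uniformly little, so the residual stays bounded away from zero. Thus GNSC still holds.
\end{proof}

\subsection{A finite certificate obtained from GNSC}\label{sec:cert}

An \emph{edge path} in $\Sigma_\Gamma$ is a sequence $(v_0,\dots,v_\ell)$ in $[n]$ with every set $\{v_{i-1},v_i\}$ independent. Its length is $\ell$, and repetitions are allowed. A \emph{move} replaces consecutive entries $(u,u)$ by $(u)$, or replaces $(u,v,w)$ by $(u,w)$ when $\{u,v,w\}$ is independent, or reverses one of these operations. Closed edge paths at a vertex, modulo moves, form the fundamental group $\pi_1(\Sigma_\Gamma)$ at that vertex \cite[Section 3.6]{Spanier}.

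Call $\Gamma$ \emph{$m$-shortenable} if every edge path of length $m+1$ can be changed by moves into one of length $m$, with all intermediate lengths at most $2m+2$. Only finitely many paths are involved, so this property is decidable. It allows any path longer than $m$ to be shortened, by working on its first $m+1$ edges. Therefore
\begin{equation}\label{eq:finite}
\Gamma\text{ is $m$-shortenable for some }m\quad\Longrightarrow\quad\pi_1(\Sigma_\Gamma)\text{ is finite}.
\end{equation}

\begin{proposition}\label{prop:cert}
For an integer $t\ge1$, put $k:=10t\lceil\log_2(80nt^2)\rceil$ and $m(n,t):=2^{k+4}nt$. If $\cK_\Gamma$ has a faithful GNSC reformulation with condition number at most $t$, then $\Gamma$ is $m(n,t)$-shortenable.
\end{proposition}

\begin{proof}
Write $m=m(n,t)$ and $D=\diam\cF>0$. Let $\psi:=\Pi\circ\rho$, with $\rho$ from Lemma~\ref{lem:retract}. If $z,z'\in\conv\cF$ and $\|z-z'\|\le2D/m$, then \eqref{eq:modulus} and $\Lip(\Pi)\le t/D$ give
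\[
\|\psi(z)-\psi(z')\|\le\frac{2^{k+1}t}m+20t^2\exp\bigl(-k/(10t)\bigr)\le\frac1{8n}+\frac1{4n}<\frac1{2n}.
\]
Label each $z\in\conv\cF$ by the first index of a largest coordinate of $\psi(z)$. That coordinate is at least $1/n$. Hence the labels of all points within distance $2D/m$ of $z$ lie in the independent set $I(\psi(z))$ of \eqref{eq:indep}.

Next, we lift paths to the compact set $\cF_0$ on which $\Pi$ is open. There is $\epsilon>0$ such that, for $z\in\cF_0$ and $x\in\cK_\Gamma$ with $\|x-\Pi z\|<\epsilon$, the point $x$ has a preimage in $\cF_0$ within distance $D/m$ of $z$. Otherwise, there would be counterexamples with $z_j\to\bar z$ and $x_j\to\Pi\bar z$. The image of the ball of radius $D/(2m)$ about $\bar z$ in $\cF_0$ is a neighborhood of $\Pi\bar z$, so it contains $x_j$ for large $j$, a contradiction.

Let $\gamma=(v_0,\dots,v_{m+1})$ be an edge path. Let $x(\tau)$, $0\le\tau\le m+1$, be the piecewise linear path in $\Sigma_\Gamma$ that visits the vertex $v_i$ at time $i$. Choose $0=\tau_0<\dots<\tau_J=m+1$, avoiding $\frac12+\mathbb Z$, with $\tau_{j+1}-\tau_j<1$ and $\|x(\tau_{j+1})-x(\tau_j)\|<\epsilon$. Successive lifting gives $z_0,\dots,z_J\in\cF_0$ with
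\[
\Pi z_j=x(\tau_j),\qquad\|z_{j+1}-z_j\|\le D/m.
\]
No bound on $J$ will be needed. If $i_j$ is the integer nearest to $\tau_j$, then $z_j$ has label $v_{i_j}$, and $i_{j+1}-i_j\in\{0,1\}$.

For $0\le l\le m$, let $\lambda_{j,l}$ be the label of $z_0+\frac lm(z_j-z_0)$. Changing $j$ or $l$ by one moves this point by at most $D/m$. Consequently,
\begin{equation}\label{eq:cell}
\{\lambda_{j,l},\lambda_{j,l+1},\lambda_{j+1,l},\lambda_{j+1,l+1}\}\ \text{ is independent for }j<J,\ l<m.
\end{equation}
Since $\lambda_{j,0}=v_0$ and $\lambda_{j,m}=v_{i_j}$, the sequence
\[
\gamma_j:=(\lambda_{j,0},\dots,\lambda_{j,m},v_{i_j+1},\dots,v_{m+1})
\]
is an edge path of length at most $2m+1$. The path $\gamma_0$ is $\gamma$ with $v_0$ repeated, and $\gamma_J$ has length $m$.

To pass from $\gamma_j$ to $\gamma_{j+1}$, use the paths
\[
(\lambda_{j+1,0},\dots,\lambda_{j+1,l},\lambda_{j,l},\dots,\lambda_{j,m},v_{i_j+1},\dots,v_{m+1}),\qquad l=0,\dots,m.
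\]
The first is $\gamma_j$ with its initial vertex repeated. To increase $l$, delete $\lambda_{j,l}$ and then insert $\lambda_{j+1,l+1}$. Both operations are moves by \eqref{eq:cell}. At $l=m$, we reach $\gamma_{j+1}$ by deleting a repetition if $i_{j+1}=i_j$, and by reducing $(v_{i_j+1},v_{i_j},v_{i_j+1})$ to $(v_{i_j+1})$ otherwise. All lengths are at most $2m+2$.
\end{proof}

\begin{example}
Consider $x_1x_2+x_3x_4\le1/64$ on $\Delta_4$. This is \eqref{eq:C1} with $\Sigma_\Gamma$ a four-cycle, whose fundamental group is infinite. The feasible set is connected, and all the conditions of Proposition~\ref{prop:local} hold. By \eqref{eq:finite} and Proposition~\ref{prop:cert}, no faithful reformulation satisfies GNSC.
\end{example}

\subsection{Encoding computations in graphs}\label{sec:graphs}

We use three classical results.
\begin{enumerate}[leftmargin=*,label=(F\arabic*)]
\item (Novikov--Boone \cite[Chapter 12]{Rotman}.) From a machine $T$, one can compute a finite presentation of a group $\mathsf H$, an integer $C$, and for each input $\omega$ a word $u_\omega$ of length at most $C(|\omega|+1)$, such that $u_\omega=1$ in $\mathsf H$ exactly when $T$ halts on $\omega$.
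\item (Adian--Rabin \cite[Lemma 3.6]{Miller}.) From a finite presentation of a group and a word $a\ne1$ in it, one can compute a finite presentation of a group that contains it, retains its generators, and is the normal closure of $a$.
\item (Hopf \cite[Section II.5]{Brown}.) If $\mathsf F$ is free and $\mathsf R$ is normal in $\mathsf F$, then $H_2(\mathsf F/\mathsf R)$ is the kernel of $\mathsf R/[\mathsf F,\mathsf R]\to\mathsf F/[\mathsf F,\mathsf F]$. For a connected complex $Y$, the cokernel of $\pi_2(Y)\to H_2(Y)$ is $H_2(\pi_1Y)$.
\end{enumerate}
Homology has integer coefficients. In the next proof, the passage to an acyclic complex follows Novikov \cite{VKF} and Kervaire \cite{Kervaire}, and the gluing imitates the splicing of knot complements. The last part stores about $n^2$ input bits in $O(n)$ vertices, using the domination moves of \cite{BM}.

\begin{lemma}\label{lem:graphs}
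From a machine $T$, one can compute an integer $C_T\ge1$ with the following property. From $T$, an input $\omega$, and an integer $n\ge C_T\sqrt{|\omega|+1}$, one can compute a graph $\Gamma(T,\omega,n)$ on $[n]$ with connected independence complex. This complex is contractible if $T$ halts on $\omega$, and has infinite fundamental group otherwise.
\end{lemma}

\begin{proof}
\emph{The group.} Take $\mathsf H$ from (F1). Apply (F2) to the free product $\mathsf H*\langle b\rangle*\langle a_1,a_2\rangle$ and the word $a:=[a_1,a_2]$. The resulting group $\mathsf P$ is the normal closure of a commutator, so it is perfect. Put $w_\omega:=[u_\omega,b]$. If $u_\omega\ne1$, then $w_\omega$ has infinite order in $\mathsf H*\langle b\rangle$. In that case $a$ and $w_\omega$ freely generate a free subgroup of $\mathsf P$.

Write $\mathsf P=\mathsf F/\mathsf R$, with generators $s_i$ and relators $r_j$. Since $\mathsf P$ is perfect, a search finds $p_i\in\mathsf R$ congruent to $s_i$ modulo $[\mathsf F,\mathsf F]$. Let $\mathsf R'$ be the normal closure of all $p_i$ and all $[s_i,r_j]$. The group $\mathsf A:=\mathsf F/\mathsf R'$ is perfect, and the surjection $\mathsf A\to\mathsf P$ has central kernel.

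We check that $H_2(\mathsf A)=0$. Modulo $[\mathsf F,\mathsf R']$, the subgroup $\mathsf R'$ is central. The map $f\mapsto[f,r_j]$ takes values in this subgroup, so it is a homomorphism to an abelian group. It kills the $p_i$, which generate the abelianization of $\mathsf F$, so it is trivial. Thus the $p_i$ generate $\mathsf R'/[\mathsf F,\mathsf R']$. They map to a basis of $\mathsf F/[\mathsf F,\mathsf F]$, and (F3) gives the claim.

\emph{The complex.} The presentation complex of $\mathsf A$ has $H_1=0$. Its $H_2$ is free abelian and, by (F3), consists of spherical classes. Search for simplicial maps from triangulated two-spheres that represent a basis, and attach three-cells along them. After triangulation, we obtain a finite acyclic complex $Z$ with $\pi_1Z=\mathsf A$.

Let $W:=Z\times S^1$, so that $\pi_1W=\mathsf A\times\langle\zeta\rangle$, and put $\mu:=a\zeta$. The complex $W$ has the homology of a circle, with $H_1$ generated by $\mu$. The loop $w_\omega$ is null-homologous. Moreover, $\mu$ normally generates $\pi_1W$. Indeed, killing $\mu$ gives a quotient of $\mathsf A$ in which $a$ is central. Since $\mathsf A$ is generated by the conjugates of $a$ and a central subgroup, this quotient is abelian. It is also perfect, hence trivial.

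Let $W'$ be a second copy of $W$. Form $Y_\omega$ from $W\vee W'$ by attaching two disks along
\begin{equation}\label{eq:loops}
\mu\,(w'_\omega)^{-1}\qquad\text{and}\qquad\mu'\,w_\omega^{-1}.
\end{equation}
These loops represent a basis of $H_1(W\vee W')=\mathbb Z^2$, so $Y_\omega$ is acyclic.

If $T$ halts on $\omega$, then $u_\omega$ is central in $\mathsf A$, and $w_\omega=1$ there. The disks then kill $\mu$ and $\mu'$, so $Y_\omega$ is simply connected. It is contractible by the Hurewicz and Whitehead theorems. If $T$ does not halt, then $\mu$ and $w_\omega$ freely generate a free group, because their images in $\mathsf P$ do. In this case $\pi_1Y_\omega$ is the free product of $\pi_1W$ and $\pi_1W'$ amalgamated over this free group. It contains $\pi_1W$ and is infinite.

\emph{The graph.} Let $Y_0$ be the barycentric subdivision of a triangulation of $W\vee W'$. It is a clique complex that depends only on $T$; let $n_0$ be its number of vertices. By padding with repeated vertices, represent both loops in \eqref{eq:loops} by edge paths of length $N^2$, where $1\le N\le C'\sqrt{|\omega|+1}$ and $C'$ is computable from $T$. We use two operations on a clique complex $Y$, with adjacency referring to its one-skeleton.
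\begin{itemize}[leftmargin=*]
\item \emph{Coning.} Add a vertex adjacent exactly to the vertices of an induced path, or of an induced cycle of length at least four. For a path, this preserves the homotopy type and gives a homotopic path of length two with the same ends. For a cycle, it attaches a disk.
\item \emph{Copying.} Let $f$ map the vertices of a graph $\Lambda$ to those of $Y$, sending adjacent vertices to adjacent or equal ones. Add the vertices of $\Lambda$ in some order. Join each new vertex $p$ to $f(p)$, to its earlier neighbors in $\Lambda$, and to the $f$-images of its later neighbors. When $p$ is added, all its neighbors are equal or adjacent to $f(p)$. So moving $p$ to $f(p)$ is a deformation retraction onto the previous complex. The result contains $\Lambda$ as an induced subgraph and deformation retracts onto $Y$ by a map extending $f$.
\end{itemize}
Copy into $Y_0$ the layered graph with vertices $(v,i)$, where $v$ is a vertex of $Y_0$ and $0\le i\le N$. Its edges join $(v,i)$ to $(v',i+1)$ whenever $v$ and $v'$ are equal or adjacent, and $f(v,i)=v$. Every edge path of length $N$ in $Y_0$ lifts to an induced path of this graph.

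Cut each of the two loops into $N$ pieces of length $N$, and cone off the lift of every piece. A piece from $v$ to $v'$, with cone vertex $o$, is now homotopic relative to its ends to $(v,(v,0),o,(v',N),v')$. Each loop therefore has a representative of length $4N$. Copy this representative as an induced cycle and cone it off. The resulting clique complex is homotopy equivalent to $Y_\omega$ and has
\[
n_0+(N+1)n_0+2N+2(4N+1)\le C_T\sqrt{|\omega|+1}
\]
vertices, for a computable $C_T$. Attach pendant edges until there are $n$ vertices, and let $\Gamma(T,\omega,n)$ be the complement of the one-skeleton. All searches above terminate whether or not $T$ halts on $\omega$.
\end{proof}

\begin{corollary}\label{cor:undecidable}
No algorithm decides, given $\Gamma$, whether $\cK_\Gamma$ has an exact GNSC reformulation. The same holds for open and for faithful GNSC reformulations.
\end{corollary}

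\begin{proof}
Apply Lemma~\ref{lem:graphs} to $U$. If $U$ halts on $\omega$, then Proposition~\ref{prop:local}, Lemma~\ref{lem:homotopy} and Proposition~\ref{prop:exist} give an exact GNSC reformulation. Otherwise, \eqref{eq:finite} and Proposition~\ref{prop:cert} exclude every faithful one. A decision procedure would thus solve the halting problem.
\end{proof}

\subsection{The lower bound and its sharpness}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\Gamma$ and $t$, the existence of an open polynomial GNSC reformulation of size at most $t$ is a first-order sentence over the real field. Indeed, there are finitely many choices for the numbers of variables and polynomials, and one can quantify over the coefficients. Boundedness, convexity, surjectivity, openness, and the GNSC inequality are all first-order conditions. So are injectivity and a bound on the condition number. Such sentences are decidable by Tarski's theorem \cite{Tarski}.

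To prove (1), we use Kleene's recursion theorem \cite[Chapter 11]{Rogers}, which allows a machine to use its own description. Let $T$ act as follows on the input $1^n0\omega$.
\begin{enumerate}[label=\arabic*.]
\item Simulate $U$ on $\omega$. If it halts, let $t$ be its running time.
\item Compute $C_T$. If $t=0$ or $n<C_T\sqrt{|\omega|+n+2}$, run forever. Otherwise, compute $\Gamma=\Gamma(T,1^n0\omega,n)$.
\item Decide whether $\Gamma$ is $m(n,t)$-shortenable, and whether $\cK_\Gamma$ has an open polynomial GNSC reformulation of size at most $t$.
\item Halt if both answers are negative, and run forever otherwise.
\end{enumerate}
Put $c:=1/(2C_T^2)$. For large $n$, choose $\omega$ of at most $\lfloor cn^2\rfloor$ bits on which $U$ halts after exactly $t=\BB(\lfloor cn^2\rfloor)$ steps. Then $T$ reaches its third step on $1^n0\omega$.

Suppose that one of the answers is positive. By \eqref{eq:finite} and Proposition~\ref{prop:cert}, the group $\pi_1(\Sigma_\Gamma)$ is finite. But $T$ then runs forever, so this group is infinite by Lemma~\ref{lem:graphs}. This contradiction shows that both answers are negative. The first answer and Proposition~\ref{prop:cert} give (a), and the second gives (b). Moreover, $T$ halts, so $\Sigma_\Gamma$ is contractible. By Lemma~\ref{lem:homotopy}, so is $\cK_\Gamma$. Propositions~\ref{prop:local} and~\ref{prop:exist} now provide an exact polynomial GNSC reformulation in $n+(n+5)$ variables.

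To prove (2), consider the following machine. It reads the $\binom n2$ adjacency bits of $\Gamma$. For $t=1,2,\dots$, it decides whether an exact polynomial GNSC reformulation with size and condition number at most $t$ exists, and it halts at the first success. If $\cK_\Gamma$ has any exact GNSC reformulation, then it is contractible by Lemma~\ref{lem:retract}. Propositions~\ref{prop:local} and~\ref{prop:exist} then show that the machine halts. Its running time is at least the final value of $t$, and $U$ simulates it on an input of $\binom n2+O(1)$ bits. Hence $t\le\BB(n^2)$ for large $n$.
\end{proof}

\begin{remark}
Proposition~\ref{prop:cert} uses the non-singularity inequality only along descent sequences that start in $\conv\cF$. Statement (1a) therefore also holds, with $\sigma$ in place of $\nu$, for faithful reformulations that satisfy LNSC on a sublevel set containing $\conv\cF$.
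\end{remark}

\section{Comparison with the nonnegative Burer--Monteiro clustering system}\label{sec:bm}

The clustering system of \cite[Section 4]{Zuo} shows that a failure of GNSC can also be easy to repair. For $2\le s\le\min\{n,r\}$ and the all-ones vector $e\in\RR^n$, it reads
\begin{equation}\label{eq:bm}
V\in\cX:=\{V\in\RR^{n\times r}:V\ge0,\ \|V\|_F^2\le s\},\qquad VV^\top e=e.
\end{equation}
It is shown there that LNSC holds and that GNSC fails at $V=0$.

\begin{proposition}
Replacing $\cX$ by $\cX':=\{V\in\cX:\sum_{i,j}V_{ij}\ge1\}$ in \eqref{eq:bm} preserves the feasible set and gives a system satisfying GNSC.
\end{proposition}

\begin{proof}
Every feasible $V$ has $\sum_{i,j}V_{ij}\ge\|V^\top e\|=\sqrt n>1$. So the feasible set is unchanged, and the LNSC inequality persists near it. By Lemma~\ref{lem:compact}, it remains to show that every stationary point $V\in\cX'$ is feasible.

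Put $u:=e/\sqrt n$, $a:=V^\top u$ and $p:=Va-\|a\|^2u$. Then $a\ne0$, $p\perp u$, and
\[
\phi(V)=\tfrac n2\bigl((\|a\|^2-1)^2+\|p\|^2\bigr).
\]
The matrix $ua^\top$ is nonnegative, has the same column sums as $V$, and has no larger Frobenius norm. So it lies in $\cX'$. Along the segment from $V$ to $ua^\top$, the vector $a$ is constant and $p$ decreases linearly to zero. The initial derivative of $\phi$ is $-n\|p\|^2$, so stationarity gives $p=0$.

The matrix $ua^\top/\|a\|$ is feasible. Since $p=0$, the initial derivative of $\phi$ along the segment toward it is $-2n\|a\|(1+\|a\|)(1-\|a\|)^2$. Stationarity forces $\|a\|=1$, and thus $\phi(V)=0$.
\end{proof}

\section{Conclusion}

For compact systems with locally Lipschitz Jacobians and a contractible feasible set, LNSC can be upgraded to GNSC by an exact reformulation. Already for the quadratic systems \eqref{eq:C1}, the worst-case condition number of this upgrade lies between $\BB(\lfloor cn^2\rfloor)$ and $\BB(n^2)$, and the lower bound persists over all faithful reformulations. The bound concerns the constants in the regularity assumption, and is not a lower bound on the time needed to find an approximate KKT point. Indeed, these systems have known feasible points and polynomially bounded local constants. An analysis under LNSC therefore cannot, in general, be reduced to one under GNSC by faithful reformulation with a computable loss.

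\end{document}
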